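# One Rational Guy in a Large Population of Fictitious Players: An Exact Test for Coordination Games and No Algorithm in General

Claude

*Autonomous unpublished manuscript*

One rational player joins a randomly matched population of fictitious players whose initial experience consists only of one strict equilibrium of a symmetric game. In 2×2 coordination games, risk dominance determines whether he can move them to the other equilibrium. This paper shows how far that test extends. In coordination games of any size, the equilibria to which he can move a large population with positive probability are exactly those in the smallest set that contains the status quo and all best responses to majority beliefs in the set. For general games of a certain fixed size no algorithm can serve as a test. It is undecidable whether he can move a large population to a given better equilibrium, and also whether myopic play is optimal at every discount factor. Both results hold for every tie-breaking rule. *Journal of Economic Literature* Classification Number: C7.

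## 1. INTRODUCTION

Models of learning usually assume that nobody tries to teach, on the grounds that one person cannot matter in a large population. Ellison (1997) examined this defense by placing one rational player among fictitious players who observe only their own matches. For symmetric 2×2 coordination games his answer is complete. The rational player can, with positive probability, start a contagion that carries everyone from the risk dominated equilibrium to the risk dominant one. In the other direction he can never have two converts at once.

With more strategies the picture was left unfinished. Ellison gives a sufficient condition for manipulation, and shows by example that even a strictly dominated strategy can change the answer. This paper asks what replaces risk dominance. Throughout, the game is symmetric, the learners follow standard fictitious play, and their initial experience consists only of a strict equilibrium B.

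The first result is an exact test for coordination games, by which I mean games in which every strategy that is ever a best response forms a strict equilibrium with itself. Begin with the set {B}, and repeatedly add any best response to a belief that puts more than half its weight on the current set. In a large enough population, the rational player can install an equilibrium with positive probability if and only if it belongs to the resulting set.[1] If B has a constant payoff, it follows that myopia is optimal at every discount factor exactly when nothing can be added. The size of the population matters in an unexpected direction. I give 3×3 examples in which large populations can be moved to the efficient equilibrium and small ones cannot.

The second result is that no such test exists for all games. I construct a line of games of one fixed size along which, for all sufficiently large populations, the optimality of myopia at every discount factor encodes the halting problem. Hence no algorithm, and no finite list of polynomial inequalities in the payoffs, characterizes when myopia is justified. Nor does any computable function bound the patience that manipulation requires.[2]

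Making two undisturbed learners carry out a computation is the easy part of this construction. The difficulty is that the rational player can use any strategy the learners use, and every sequence of matchings has positive probability. He can forge steps of the computation, interrupt it, recruit other learners as accomplices, and wait until old mistakes are negligible. The game must make all of this useless in a population of any size.

---

[1] Apart from the treatment of beliefs with weight exactly one-half, these sets are the ½-best response sets of Tercieux (2006), which extend the p-dominance of Morris, Rob, and Shin (1995). Durieu, Solal, and Tercieux (2011) relate p-best response sets to adaptive play with sampling and bounded memory. Sandholm (2001) and Oyama, Sandholm, and Tercieux (2015) obtain selection by p-dominance and iterated p-dominance under sampling dynamics. These models contain no manipulator.

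[2] See Schipper (2022) and Vundurthy *et al.* (2021) on the gains from teaching learners. Assos, Dagan, and Daskalakis (2024) and Ahmadi *et al.* (2026) prove NP-hardness of finite-horizon optimization against one fictitious player, and Assos, Dagan, and Rajaraman (2025) do so for multiplicative weights. Andrade, Frongillo, and Piliouras (2022) prove that reachability is undecidable for replicator dynamics. Their computation follows one undisturbed trajectory from an initial state that encodes the input.

## 2. MODEL

The game G is symmetric, with a finite strategy set and payoff function $g$, extended linearly to beliefs. A *convention* is a strategy $Y$ such that $(Y,Y)$ is a strict Nash equilibrium. One convention, B, is the status quo.

There are $N\ge4$ players, with $N$ even. In each period they choose strategies and are then paired by an independent, uniformly random matching. Each sees only his own opponent's strategy.

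Players $1,\dots,N-1$ are *learners*. A learner's *record* counts his observations of each strategy, beginning with $W$ fictitious observations of B, where $W\ge1$ is an integer. After $t$ periods every record has total $n=W+t$. A learner plays a best response to the frequencies in his record. Ties may be broken in any way, including randomly or as a function of history. Player $N$ is rational, knows the model, and has discount factor $\delta<1$.

If the rational player always plays B, so does everyone else. I say that *myopia is optimal* if this is an optimal strategy for him.

A *script* is a finite sequence of strategies for the rational player together with a sequence of matchings of the same length. A convention $Y$ *can be installed* if there is a script at whose end, however ties are broken, $Y$ is every learner's unique best response. The matchings of a script occur with positive probability. If they do, and the rational player then keeps to $Y$, everyone plays $Y$ forever. The negative results below hold for every script and every resolution of ties, so they also exclude any weaker notion of installation.

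For statements about incentives I assume that B is *safe*, meaning that $g(B,\cdot)$ is constant, and normalize the constant to zero. This sets aside what Ellison calls strategic risk, the possibility that a failed manipulation does lasting harm to the manipulator. Statements about installation do not need this assumption.

## 3. DIVIDING THE POPULATION: A SIMPLE EXAMPLE

Consider the game with the following row payoffs.

| | A | B | C |
|---|---|---|---|
| **A** | 12 | 4 | 4 |
| **B** | 8 | 10 | 0 |
| **C** | 8 | 0 | 11 |

All three strategies are conventions, and A is the best. But A is pairwise risk dominated by both of the others. It is not a best response to any belief that puts a majority on B, or to any that puts a majority on C. The rational player can move the population from B to C, but C is the unique best response whenever it has a majority.

He can nevertheless reach A if the move to C stops part of the way. Suppose that one large group plays B, another plays C, and each mostly meets its own members. Let the rational player alternate between two further learners, playing A. Whichever of the two he is not meeting sees members of the two groups equally often. Both learners' beliefs approach $\frac12A+\frac14B+\frac14C$, against which the three strategies earn $8$, $6.5$, and $6.75$. Both switch to A, and they can sustain one another while the procedure is repeated with another pair.

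What matters, then, is the combined weight of all the conventions that can be kept alive at once.

## 4. A MANIPULATION THEOREM AND ITS CONVERSE

### 4.1. *Half-Closed Sets*

Call a set $T$ of strategies *half-closed* if it contains every best response to every belief $\eta$ with $\eta(T)>1/2$. Intersections of half-closed sets are half-closed, so there is a smallest one containing B. Denote it by $\mathrm{cl}(B)$.

The procedure in the introduction constructs $\mathrm{cl}(B)$. Whether $Y$ can be added to $T$ is a linear program: maximize $\eta(T)$ subject to $Y$ being a best response to $\eta$. For rational payoffs, $\mathrm{cl}(B)$ can therefore be computed in polynomial time.

Call G a *coordination game* if every strategy that is a best response to some belief is a convention. Strictly dominated strategies are allowed. A convention $Y$ has *tolerance* $\rho>0$ if it is the unique best response whenever $\eta(Y)\ge1-\rho$. Every convention has some positive tolerance.

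### 4.2. *A Manipulation Theorem*

PROPOSITION 1. *Let G be a coordination game whose conventions all have tolerance $\rho$. If $N\ge2|\mathrm{cl}(B)|\lceil1/\rho\rceil+2$, then every member of $\mathrm{cl}(B)$ can be installed.*

The proof builds on two devices from Ellison's Proposition 2: alternating between two learners, and preserving converts by matching them with each other.

Divide the learners into fixed *couples* and one *spare*. In the *default matching* each couple meets and the spare meets the rational player. A couple is *at* a convention $Y$ if $Y$ is the unique best response of both members. Under the default matching it stays at $Y$. If $Y$ has tolerance $\rho$, a *stock* of $Y$ is a collection of $\lceil1/\rho\rceil$ couples at $Y$.

LEMMA 1. *In any game, suppose there is a stock of each convention in a set $T$.*

1. *Let $Y$ be a convention that is a best response to a belief $\eta$ with $\eta(T)>1/2$. Any couple outside the stocks can be brought to $Y$ by a script that leaves every other couple that was at a convention at that convention.*
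2. *Every member of $T$ can be installed.*

*Proof.* Since $Y$ is a convention, moving $\eta$ slightly toward $Y$ makes $Y$ the unique best response. We may thus assume that $\eta$ is rational, that $\eta(T)>1/2$, and that $Y$ is the unique best response near $\eta$. Let $\eta'$ be $\eta$ conditioned on $T$. Then $\eta''=2\eta-\eta'$ is also a rational probability distribution.

First use the default matching until each stock member has at most $\rho n-1$ observations other than his own convention, where $\rho$ is its tolerance. Next let the rational player alternate between the members of the target couple. In each period the other member meets someone from a stock couple, that person's partner meets the spare, and all remaining couples meet as usual. Arrange a repeating schedule in which each target sees the rational player's strategies with frequencies $\eta''$ and visits the stocks with frequencies $\eta'$.

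Within each stock, call on the couples in rotation. In the next $t$ periods a stock member is separated from his partner at most $\rho t+1$ times. By induction on $t$, he has at most $\rho(n+t)$ observations other than his convention, and so continues to play it. The targets' beliefs therefore converge to $(\eta'+\eta'')/2=\eta$. The length of each phase can be chosen using only the date at which it begins, so the script does not depend on ties. This proves part 1.

For part 2, let $Y\in T$. Apply part 1, with the set $\{Y\}$ and the belief concentrated on $Y$, to every couple outside the stock of $Y$. Then use the default matching, with the rational player playing $Y$, until the spare is converted. QED

*Proof of Proposition 1.* List $\mathrm{cl}(B)$ as $B=Y_0,Y_1,\dots$, where each later strategy is a best response to a belief with a majority on its predecessors. Each is a convention. All couples start at B, and there are enough of them for one stock of each $Y_j$. Designate a stock of B, build the other stocks in order by part 1 of Lemma 1, and apply part 2. QED

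### 4.3. *A Nonmanipulation Theorem*

The converse holds in every game. Its proof is a shortened form of the argument for Ellison's Proposition 4, applied to a set of strategies.

PROPOSITION 2. *In any game, whatever the rational player does, at most one learner plays outside $\mathrm{cl}(B)$ in any period.*

*Proof.* Let $d_i$ be the number of learner $i$'s observations outside $\mathrm{cl}(B)$ minus the number inside. He can play outside only if $d_i\ge0$, in which case call him exceptional. It suffices to show that, for all learners $i\ne j$,

$$d_i+d_j+2\sum_{l\ne i,j}\max\{d_l+1,0\}\le-2.$$

This holds initially, since $d_i=-W$. Suppose it holds for all pairs at the start of a period. Then at most one learner is exceptional. If there is one, every other learner has $d_l\le-2$, so that learner's term in the sum is zero both before and after the period. Each $d_l$ changes by $\pm1$, and it can rise only if $l$ meets the rational player or an exceptional learner.

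If nobody is exceptional, at most one $d_l$ rises. If it belongs to a third learner, $d_i+d_j$ falls by 2 and the sum rises by at most 1. Otherwise neither $d_i+d_j$ nor the sum rises.

If $i$ is exceptional, $d_i$ rises only when $i$ meets the rational player, and then $d_j$ falls. So $d_i+d_j$ does not rise. The case of $j$ is symmetric.

Finally, suppose a third learner $l$ is exceptional. If he meets the rational player, $d_i+d_j$ falls by 2 and the sum rises by at most 1. If he does not, the sum falls by 1 and $d_i+d_j$ rises by at most 2. QED

*Remarks.* (1) Propositions 1 and 2 settle installation, for large populations, in the 3×3 games of Ellison's Section 6. In the game of his Section 6.2, A and B can each be installed from the other. In the game of his Section 6.3, $\mathrm{cl}(B)=\{A,B,C\}$, $\mathrm{cl}(A)=\{A,C\}$, and $\mathrm{cl}(C)=\{C\}$.

(2) The question is special to the case of one rational player. Two could install any convention of any game by converting the couples one at a time.

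### 4.4. *Myopia*

LEMMA 2. *If B is safe and a convention $Y\ne B$ can be installed, then myopia is not optimal for $\delta$ close enough to one.*

*Proof.* We have $g(Y,Y)>g(B,Y)=0$. Let the script have length $t$, and let its matchings have probability $\pi>0$. The rational player can follow it, then play $Y$ until he first sees something else, and then play B forever. His expected discounted payoff is at least

$$-(t+1)\max|g|+\pi\delta^t g(Y,Y)/(1-\delta),$$

which is positive for $\delta$ near one. QED

PROPOSITION 3. *Under the hypotheses of Proposition 1, suppose B is safe. Then myopia is optimal at every discount factor if and only if $\mathrm{cl}(B)=\{B\}$.*

*Proof.* If $\mathrm{cl}(B)\ne\{B\}$, apply Proposition 1 and Lemma 2. Otherwise Proposition 2 shows that, after any history, the rational player's opponent plays B with probability at least $1-1/(N-1)>1/2$. Thus B is always a best response, and no period offers a positive expected payoff. QED

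## 5. GENERAL GAMES AND THE IMPOSSIBILITY OF A TEST

In a coordination game, any strategy that the learners can be taught can be stored in a stock. Without this property the problem changes completely. Recall that a set of nonnegative integers is *recursively enumerable* if it is the set of inputs on which some program halts, and that some such sets are undecidable.

PROPOSITION 4. *Let $X$ be a recursively enumerable set. There are square integer matrices $G^0$ and $G^1$ of the same size, and strategies A and B, with the following properties. For every integer $k\ge0$, in the symmetric game $G_k=G^0+kG^1$, B is a safe convention and A is a convention with a higher payoff. For every even $N\ge10^{18}$, every $W\ge1$, and every tie-breaking rule:*

1. *If $k\in X$, then A can be installed, and myopia is not optimal for $\delta$ close enough to one.*
2. *If $k\notin X$, then whatever the rational player does, in each period at most one learner plays A and fewer than $10^9$ play anything other than B. Myopia is optimal at every discount factor.*

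I have made no attempt to economize on the constants.

### 5.1. *The Machine*

A counter machine has finitely many states and finitely many nonnegative integer counters. An *instruction* has a source state, a target state, and a fixed increment in $\{-1,0,1\}$ for each counter. Each nonhalting state is the source either of one unconditional instruction, or of two instructions that apply when a specified counter is zero and positive respectively.

There is such a machine that, started with $k$ in its first counter and zero in the others, halts exactly when $k\in X$ (Shepherdson and Sturgis, 1963; Minsky, 1967).[3] Insert states so that no instruction has the same source and target. Replace halting by a loop of two instructions, one of which is called H. The run on input $k$ is now an infinite sequence $I_1,I_2,\dots$.

Let $r_k$ be the index of the first H in this run, so that $r_k=\infty$ exactly when $k\notin X$. From index $r_k$ on, every second instruction is H.

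---

[3] Encoding counter machines in piecewise linear dynamics is a standard technique; see, for example, Blondel *et al.* (2001). What is new here is the protection of the computation against the rational player and the matching.

### 5.2. *The Game*

Each strategy will carry a *signal*, and payoffs will depend on the opponent's strategy only through its signal. The signals are B, P, S, U, A, Z, and the instructions. Call Z and the instructions *machine signals*. Call U, A, and the machine signals *live*.

The intended course of events is this. The rational player prepares two learners by sending S, which no learner ever sends. They then meet each other and exchange U until a quantity $E$ becomes positive. They exchange Z to start the machine, carry out its instructions, and switch to A after enough repetitions of H.

Two features prevent cheating. First, a learner who has received many live signals in the wrong proportions sends P, and a learner who receives much P stops sending live signals. This makes accomplices nearly useless. Second, the exchange of U stops as soon as $E$ is positive, leaving the couple too little slack to absorb even one forged instruction.

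For a given record, let $b,p,s,u,a,z,h$ count the corresponding signals, let $x$ count all machine signals, and let $n$ be the total. For each machine state $q$, let $\lambda_q$ be the number of observed instructions with target $q$ minus the number with source $q$, plus $z$ if $q$ is the initial state. For each counter $j$, let $\kappa_j$ be the sum of its increments over the observed instructions, plus $kz$ if $j=1$. If the machine signals in a record are $Z,I_1,\dots,I_r$, then $\lambda$ is the indicator of the machine's state after $r$ steps and $\kappa$ lists its counters.

Put $\gamma=10^{-4}$ and $\epsilon=\gamma^2$, and define

$$E=s+\tfrac18u-(1+\gamma)(b+p).$$

Each live signal $J$ has a region $R_J$ of records. All the regions require

$$(1-2\epsilon)b\le s\le(1-\epsilon)b,\qquad u+p+x\le10\gamma b.\tag{1}$$

Their further requirements are as follows.

- $R_U$: $\;x+a\le-\epsilon E$.
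- $R_Z$: $\;x+a\le\epsilon E$.
- $R_I$, for an instruction $I$ with source $q$: $\;0\le\epsilon E\le x$, $\;a\le\epsilon b$, $\;h\le4\epsilon b$, $\;2\lambda_q\ge z$, and $-z\le2\lambda_{q'}\le z$ for all $q'\ne q$. If $I$ applies when counter $j$ is zero, add $2\kappa_j\le z$. If it applies when that counter is positive, add $2\kappa_j\ge z$.
- $R_A$: $\;E\ge0$ and $h\ge4\epsilon b$.

Write all these inequalities as $\ell_1\ge0,\dots,\ell_\nu\ge0$. Scale them so that the coefficients of the linear forms $\ell_j$ are affine functions of $k$ with integer coefficients. Choose $L=L_0(1+k)$, with $\epsilon L_0$ an integer large enough that

$$\sum_j|\ell_j|<\epsilon Ln/2$$

on every nonzero record, for every $k\ge0$.

The strategies are B, A, S, and the vectors $\sigma\in\{-1,1\}^\nu$. The first three carry their own names as signals. A vector $\sigma$ carries the live signal $J$ if $\sigma_j=1$ for every inequality defining $R_J$. If several signals qualify, fix one of them. If none does, $\sigma$ carries P.

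Give the strategies the following scores, which are linear functions of the record:

$$V_\sigma=\sum_j\sigma_j\ell_j,\qquad V_B=L[\epsilon n-(n-b-p)],$$
$$V_A=L[\epsilon n-(n-a)],\qquad V_S=V_B-Ln.$$

Define $g(Y,Y')$ to be $V_Y-V_B$, evaluated at a single observation of the signal of $Y'$. This matrix has the required form $G^0+kG^1$. Strategy B is safe, and a learner's best responses are the strategies with the highest score. Directly from the definitions,

$$g(A,A)=L,\qquad g\le2L,\qquad g(Y,B)\le-\epsilon L/2\ \text{ for }Y\ne B.\tag{2}$$

The best score among the vectors $\sigma$ is $\sum_j|\ell_j|$, which lies in $[0,\epsilon Ln/2)$. It is attained exactly when $\sigma_j\ell_j\ge0$ for all $j$. This gives three facts.

**(G1)** A learner never plays S. He plays B only if $n-b-p\le\epsilon n$, and B is his unique best response if $n-b-p\le\epsilon n/2$. The same statements hold for A with $n-a$ in place of $n-b-p$. In particular, A and B are conventions with tolerance $\epsilon/2$.

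**(G2)** A learner sends a live signal $J$ only if his record is in $R_J$, or if $J=A$ and $n-a\le\epsilon n$.

**(G3)** If his record satisfies the inequalities of $R_J$ strictly and lies in no other region, he sends $J$.

To verify (G3) we must also exclude the strategies B and A. Condition (1) gives $n-a\le(2+10\gamma)b$, and hence $s+a\ge(\frac12-3\gamma)n$. This excludes B. It also gives $|E|\le b$, so $a\le\epsilon b$ in every region but $R_A$. This excludes A unless $J=A$.

### 5.3. *Manipulation and Halting*

LEMMA 3. *If $k\in X$ and $N\ge8/\epsilon+2$, then A can be installed.*

*Proof.* Designate a stock of B, consisting of $2/\epsilon$ couples. By Lemma 1 it is enough to bring another $2/\epsilon$ couples to A. Treat these one at a time, keeping each together until its turn. Its members have then seen only B, say $n_0$ times. By waiting we may make $n_0$ as large as we like.

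Choose an odd integer $b$ with $n_0/(2\epsilon)<b<n_0/\epsilon$. For $2(b-n_0)$ periods let the rational player send S to the two members alternately, while the other meets the stock of B as in Lemma 1. Each now has $b$ observations of B and $s=b-n_0$ of S, so (1) holds strictly. From here on use the default matching and apply (G3) in each period.

Initially $E=-n_0-\gamma b<0$, and $8E$ is not an integer because $b$ is odd. The two learners exchange U until $0<E<1/8$. At that point $u\le8(n_0+\gamma b)+1<9\gamma b$.

They next exchange Z, and then $I_1,I_2,\dots$ until $h>4\epsilon b$. The number $4\epsilon b$ is not an integer either, so all the relevant inequalities are strict. At this point $x\le r_k+8\epsilon b+1$, which is less than $\gamma b$ if $n_0$ is large. Thus (1) has held strictly throughout.

They now exchange the signal A. This changes none of the inequalities defining $R_A$ and brings them into no other region. Eventually $n-a\le\epsilon n/2$, and the couple is at A. QED

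The main step is the converse, whose proof is in the Appendix.

LEMMA 4. *For any $N\ge4$, any script, and any resolution of ties, suppose that period $t^*+1$ is the first in which two learners send A. Then some learner sends a live signal in at least $r_k$ of the periods $1,\dots,t^*$. In particular, $k\in X$.*

*Proof of Proposition 4.* Part 1 follows from Lemmas 2 and 3.

For part 2, Lemma 4 says that at most one learner sends A in any period. A learner who sends another live signal has $s\ge(\frac12-3\gamma-\epsilon)n>n/3$. Only the rational player sends S, so there are at most two such learners at a time. Counting the rational player, at most four signals other than B and P are sent per period.

By (G1), a learner who does not play B has received more than $\epsilon n/2$ such signals. There are therefore fewer than $8/\epsilon<10^9$ of these learners. For $N\ge10^{18}$, the rational player meets one with probability less than $\epsilon/5$. By (2), every strategy other than B then has a negative expected payoff in every period. QED

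COROLLARY. *Fix an even $N\ge10^{18}$, an initial weight $W$, and a tie-breaking rule. For games of a certain fixed size with a safe convention B:*

1. *No algorithm decides from integer payoffs whether a given convention can be installed, or whether myopia is optimal at every discount factor.*
2. *Neither property is described by a finite Boolean combination of polynomial inequalities in the payoffs.*
3. *No algorithm assigns to each integer game a rational $\delta<1$ at which myopia fails whenever it fails at some discount factor.*

*Proof.* Take $X$ undecidable. Part 1 is immediate. A description as in part 2 would select a finite union of intervals and points from the line $G^0+kG^1$. The set $X$ would then be finite or cofinite, and so decidable.

For part 3, let $k\in X$ and suppose the rational player first departs from B in period $t$. He loses at least $\epsilon L/2$ in that period. No learner has yet sent a live signal, so by Lemma 4 no two send A through period $t+r_k$. The preceding proof shows that his expected payoff in each of those periods is at most zero. By (2), the departure can pay only if

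$$\delta^{r_k}/(1-\delta)>\epsilon/4.$$

An algorithm as in part 3 would thus give a computable bound on $r_k$ for $k\in X$. Running the machine for that many steps would decide $X$. QED

## 6. A FURTHER EXAMPLE: POPULATION SIZE

In a 2×2 game, whether a convention can be installed does not depend on $N\ge4$. One might suspect that the population requirement in Proposition 1 is an artifact of the proof. In fact its order $1/\rho$ cannot be improved, even with three strategies. Let $K\ge4$ be an integer, and consider these row payoffs.

| | A | B | C |
|---|---|---|---|
| **A** | 2 | −1 | −2K |
| **B** | −K | 1 | −K |
| **C** | 0 | 0 | 0 |

A learner on his way from B to A plays C for a long time. During that time he needs opponents who keep playing B, and each of them tolerates only a little C. A large population can spread this burden, and a small one cannot.

PROPOSITION 5. *Let $W\ge K$. If $N\ge6K+14$, then A can be installed. If $4\le N<K/27$, then no two learners ever play A in the same period.*

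*Proof.* All three strategies are conventions with tolerance $1/(K+2)$, and A is a best response to $0.4A+0.6B$. The first statement follows from Proposition 1.

For the second, consider the first period in which two learners, say 1 and 2, play A. Let $n\ge K$ be the total of a record at its start, and write $a,b,c$ for counts. Comparison with C shows that a learner plays B only if $b\ge K(a+c)$, and plays A only if $2a\ge b+2Kc$. Up to this date, therefore, anyone playing B has $a+c\le n/K$, and anyone playing A has $c\le n/K$. Learners 1 and 2 end with $a\ge n/3$.

Call an earlier meeting between two learners discordant if they play different strategies. In such a meeting, either someone playing B sees another strategy or someone playing A sees C. A learner can have each experience at most $n/K+1\le2n/K$ times. The number $D$ of discordant meetings is thus at most $4Nn/K$.

Suppose learner 1's count of A exceeds $n/K$ no later than learner 2's does. From then on learner 1 never plays B, and learner 2 receives at least $n/3-2n/K-D$ observations of A from the rational player. In each of those periods learner 1 meets another learner. Either that meeting is discordant or both play C, and the latter happens at most $n/K$ times. Hence

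$$n/3\le3n/K+2D\le9Nn/K,$$

so $N\ge K/27$. QED

## 7. CONCLUSION

In coordination games with large populations, the reach of one rational player is described exactly by half-closed sets, and risk dominance is the two-strategy case. In general games no computable description exists, even though the learning rule is the simplest one and the population starts at a strict equilibrium.

Two questions remain. The games of Section 5 are specially constructed, and I do not know whether a test exists for almost all payoffs. And when the status quo is not safe, the results say what the rational player can bring about in a coordination game, but not whether the attempt is worth its risks.

## APPENDIX

*Proof of Lemma 4.* Let learners 1 and 2 send A in period $t^*+1$, and put $n^*=W+t^*$. Events are counted over periods $1,\dots,t^*$, in each of which at most one learner sends A. A learner's record in a period means his record at its start. His *final* record is the one in period $t^*+1$.

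Call a learner live when he sends a live signal. Under (1), $b-s$ is a positive integer no larger than $2\epsilon b$, so $b\ge1/(2\epsilon)$. In particular,

$$h\ge2\quad\text{for every record in }R_A.\tag{3}$$

If instead $n-a\le\epsilon n$, then $n\ge1/\epsilon$ because $b\ge1$. Together with (G2) and the estimates following (G3), this shows that every live learner satisfies

$$n\ge\frac1{2\epsilon},\qquad s+a\ge(\tfrac12-3\gamma)n,\qquad u+p+x\le5.1\gamma n.\tag{4}$$

If his signal is not A, he also has $a\le\epsilon n$.

*Step 1. The other learners send few useful signals and stop early.*

Call a live signal a *gift* if a learner sends it to another learner who is not playing B. Let $D_i$ be the number of gifts made by learner $i$. Let $F_i$ be the number of signals S and A that he receives either from the rational player or as gifts.

By the time his total is $n\ge1/(2\epsilon)$, a learner has received at most

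$$\epsilon n+1\le3\epsilon n\tag{5}$$

live signals while playing B. To see this, apply (G1) on the last such occasion. It follows from (4) and (5) that if $i$ is live with total $n$, in any period up to $t^*+1$, then

$$F_i\ge(\tfrac12-4\gamma)n.\tag{6}$$

When $i$ makes a gift he sees P, U, a machine signal, or A. Let $n$ be his total at his last gift. By (4), the first three possibilities account for at most $5.1\gamma n+1$ gifts. When he sees A in return for a gift, his own signal is not A, so this accounts for at most $\epsilon n+1$ more. Thus $D_i\le6\gamma n$, and (6) gives

$$D_i\le13\gamma F_i.\tag{7}$$

This also holds if he makes no gifts.

The rational player sends one signal per period, so $\sum_iF_i\le t^*+\sum_iD_i$. By (7), $\sum_iF_i\le(1+14\gamma)n^*$. Applying (6) to learners 1 and 2 in period $t^*+1$ yields

$$\sum_{i\ge3}F_i\le22\gamma n^*,\qquad F_1,F_2\le(\tfrac12+18\gamma)n^*.\tag{8}$$

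By (7), the other learners make at most $286\gamma^2n^*$ gifts. By (6), none of them is live in a period with $n>45\gamma n^*$. Call such periods *late*.

By (5) and (8), the final records of learners 1 and 2 have $s+a\le(\frac12+19\gamma)n^*$. Neither satisfies $n-a\le\epsilon n$, so both lie in $R_A$. Using (3) and (4), both final records therefore satisfy

$$E\ge0,\qquad h\ge2,\qquad b\ge n^*/3.\tag{9}$$

*Step 2. Learners 1 and 2 exchange U in some late period.*

Let $\Psi=E_1+E_2$ be the sum of their values of $E$. Call a period *joint* if they meet each other and both are live. Every period is of one of the following kinds.

| Kind | Description | Change in $\Psi$ |
|---|---|---|
| Losing | At least one of them sees B or P | at most $-\gamma$ |
| Assisted | Not losing, and one receives a live signal from a third learner | at most $9/8$ |
| Climbing | Joint, and both send U | $1/4$ |
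| Mixed | Joint, and exactly one sends U | $1/8$ |
| Neutral | Joint, and neither sends U | $0$ |

By Step 1 and (5), there are at most $286\gamma^2n^*+6\epsilon n^*=292\gamma^2n^*$ assisted periods.

In a mixed period, the sender of U has $x+a\le\epsilon n^*$ and his count $x+a$ increases. So there are at most $2(\epsilon n^*+1)\le6\gamma^2n^*$ mixed periods.

Each climbing period increases $u$. By (4), the number of climbing periods that are not late is at most $5.1\gamma\cdot45\gamma n^*+1\le232\gamma^2n^*$.

If no climbing period were late, the increases in $\Psi$ would therefore total less than $400\gamma^2n^*$. But $\Psi$ starts below $-\gamma W$, and by (9) there are at least $n^*/3-W$ losing periods. Its final value would be at most

$$-\gamma n^*/3+400\gamma^2n^*<0,$$

contrary to (9).

Let $\tau$ be the last climbing period. It is late, so every subsequent period is losing, mixed, or neutral.

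*Step 3. Their machine records are empty at $\tau$ and cannot be forged afterward.*

Let $w$ and $m$ count the losing and mixed periods after $\tau$. Both $E_i$ are nonpositive at the start of period $\tau$ and nonnegative in the final records. Accounting for $\Psi$ gives

$$\gamma w\le(m+2)/8.$$

From period $\tau$ on, the increases in either $E_i$ total at most

$$\Gamma:=w+(m+1)/8\le(m+2)/(4\gamma).$$

Since $E_i$ begins nonpositive and ends nonnegative, $|E_i|\le\Gamma$ throughout. So either learner can send U or Z only when his $x+a\le\epsilon\Gamma$. Counting mixed periods as before gives $m\le2(\epsilon\Gamma+1)$, and hence

$$\Gamma\le\gamma\Gamma/2+1/\gamma.$$

Thus $\Gamma\le2/\gamma$ and $\epsilon\Gamma<1$. Because counts are integers, we obtain:

**(a)** From period $\tau$ on, either learner sends U or Z only if he has $x=a=0$. In particular, both have $x=a=0$ at the end of period $\tau$.

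It follows that $m\le2$, so the increases in $\Psi$ from period $\tau$ on total at most $1/2$. Since $\Psi$ begins nonpositive and ends nonnegative, no period can lower it by more than $1/2$. A losing period in which one of the two sees a machine signal or A would lower it by $1+\gamma$. Therefore:

**(b)** After period $\tau$, the two learners receive machine signals and A only in joint periods.

*Step 4. They must carry out the computation.*

Suppose there are fewer than $r_k$ joint periods after $\tau$. A learner's *word* is the sequence of machine signals and A's that he has received. Call him *blank* if it is empty, and *jammed* if it consists of a single instruction. Say that he is at *stage* $r$, for $0\le r<r_k$, if it is $Z,I_1,\dots,I_r$.

In each of these conditions $a=0$ and $h\le1$, so by (G2) and (3) he cannot send A. By (a), only a blank learner can send U or Z. A live learner at stage $r$ must therefore send an instruction, and the inequalities on $\lambda$ and $\kappa$ force it to be $I_{r+1}$. A jammed learner has $z=0$ and two nonzero coordinates of $\lambda$, so he lies in no region $R_I$ and cannot be live at all.

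Both learners are blank at the end of period $\tau$, and by (b) their words change only in joint periods. If either becomes jammed, there are no further joint periods and he remains jammed.

The first joint period after $\tau$, if there is one, is not climbing. It has three possible outcomes: someone is jammed, one learner is at stage 0 and the other is blank, or both are at stage 0. In the second case any further joint period gives $I_1$ to the blank learner and jams him. In the third case each further joint period advances both learners by one stage, and there are too few such periods to reach $I_{r_k}$.

In every case at least one final record has $h\le1$, contradicting (9). There are therefore at least $r_k$ joint periods, and in each of them a learner is live. QED
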